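# The Best Polynomial-Time Pure-Mediator Upper Bound on PNS(n) Loses a Polylogarithmic Factor, Unless P = NP

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilities of causation (PoCs) can usually only be bounded, and a mediator can narrow the bounds. Shu, Lei, and Li recently gave an upper bound on the multivalued probability of necessity and sufficiency under an unconfounded pure mediator. We ask how far that bound can be improved in the setting of their simulations, where treatment, mediator, and outcome each take $n$ values and the target is $\mathrm{PNS}(n)$. Their bound can be $(n-2)!$ times the sharp one. We give a polynomial-size linear program whose value is a valid bound, is never larger than theirs, and is within a factor $O(\log n)$ of sharp. Our main result is that a polylogarithmic worst-case loss cannot be avoided. Unless P = NP, no polynomial-time bound achieves a factor $(\log n)^{\gamma}$, for some constant $\gamma>0$. If NP has no quasi-polynomial algorithms, the barrier rises to order $\sqrt{\log n/\log\log n}$. For queries with arbitrarily many treatments and repeated outcomes, we show that the best polynomial-time guarantee is exactly halfway between the sharp bound and 1, unless P = NP.

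## 1 Introduction

Pearl (1999) defined the probabilities of necessity, sufficiency, and necessity and sufficiency (PNS) in structural causal models (SCMs), and Tian and Pearl (2000) found their sharp bounds for binary variables. Mueller, Li, and Pearl (2022) narrowed the bounds on PNS by using covariates and mediators. Sharp bounds are known for chains of binary mediators (Dawid, Humphreys, and Musio 2024), and for a binary treatment and mediator with a general outcome (Demuru, Musio, and Dawid 2026).

Li and Pearl (2024) introduced the multivalued quantity $\mathrm{PNS}(k)$. Without a causal diagram it has closed-form bounds (Shu, Wang, and Li 2025), which are sharp (Shu and Li 2026). Shu, Lei, and Li (2026) added the diagram. For a pure mediator and $k=n$, their upper bound contains a sum over all $n!$ permutations. In their simulations it improves on the diagram-free bound in 83.66% of draws at $n=3$, but in only 1.26% at $n=5$.

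It is not known how much of the mediator's information a tractable bound can recover. Xie and Li (2026) encode mediator information in a nonconvex program, and list efficiently computable relaxations as future work. The closest result to ours is due to Qi and Xiong (2026), who treat two treatments and a binary outcome. They write the sharp upper bound as a bilinear program and solve it for at most three mediator values. They also prove weak NP-hardness, on a subclass that they can approximate within any factor $1+\varepsilon$. This leaves open whether nearly sharp bounds can always be computed efficiently.

To see the difficulty, consider a drug with $n$ doses that acts on an $n$-grade outcome only through an $n$-level biomarker. A patient's grade tracks the dose exactly when the biomarker responds to the dose by a permutation and the outcome responds to the biomarker by its inverse. The existing bound gives every permutation the largest probability it could have on its own. However, permutations that share a dose–biomarker pair compete for the same observed probability. We study how accurately this competition can be accounted for in polynomial time.

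### 1.1 Key Contributions

All results concern upper bounds under an unconfounded pure mediator. The first two assume $|X|=|Z|=|Y|=k=n$.

- We give a polynomial-time bound on $\mathrm{PNS}(n)$ that is at least as tight as that of Shu, Lei, and Li and is within a factor $49\ln(2n)$ of sharp. Theirs can be off by a factor $(n-2)!$.
- We prove that every polynomial-time bound loses a fixed power of $\log n$ on some inputs, unless P = NP. Under a standard stronger assumption the loss is $\Omega(\sqrt{\log n/\log\log n})$.
- When outcomes may repeat and the number of treatments is unbounded, we show that no finite factor is achievable unless P = NP, and that a closed form attains the best possible guarantee.

## 2 Preliminaries

Let the causal diagram be $X\to Z\to Y$, with no confounding. An SCM for it consists of three independent objects: the treatment $X$, a random function $g(x)=Z_x$, and a random function $f(z)=Y_z$. Thus $Y_x=f(g(x))$. Every value of $X$ and $Z$ has positive probability. Except in Section 3.3, each variable has $n\ge2$ values, and the target is
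$$\mathrm{PNS}(n)=P({y_1}_{x_1},\dots,{y_n}_{x_n}).$$

The data are two tables,
$$a_{jz}=P(z\mid x_j),\qquad b_{jz}=P(y_j\mid z).$$
The rows of $a$ and the columns of $b$ sum to one. These tables also determine the experimental distributions. Any laws for $g$ and $f$ with these marginals give a compatible SCM.

We regard a permutation $\sigma$ as the set of entries $e=(j,\sigma(j))$, and put
$$\alpha_\sigma=\min_{e\in\sigma}a_e,\qquad \beta_\sigma=\min_{e\in\sigma}b_e .$$
Without confounding, the diagram-free upper bound reduces to $\min_jP(y_j\mid x_j)$. The pure-mediator bound of Shu, Lei, and Li (2026) is therefore
$$U_{\mathrm{SLL}}=\min\Big\{\min_jP(y_j\mid x_j),\ \sum_\sigma\alpha_\sigma\beta_\sigma\Big\}.$$

**Definition 1.** The *sharp bound* $U$ is the maximum of the target over all compatible SCMs. A *bounding procedure* takes rational tables and returns a number that is at least $U$. It has *factor* $F(n)$ if, for all sufficiently large $n$, its output is always at most $F(n)\,U$.

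**Lemma 2.** *The sharp bound on $\mathrm{PNS}(n)$ is*
$$U=\max\Big\{\sum_\sigma s_\sigma t_\sigma:\ s,t\ge0,\ \ \sum_{\sigma\ni e}s_\sigma\le a_e,\ \ \sum_{\sigma\ni e}t_\sigma\le b_e\ \text{ for all }e\Big\}.\tag{1}$$
*The maximum is unchanged if a permutation may be listed several times.*

## 3 Bounds with a Pure Mediator

Lemma 2 and the three theorems of this section are proved in the appendix.

### 3.1 A Linear-Programming Bound

We attach a weight $\mu_\sigma\ge0$ to each nonzero term of the sum in $U_{\mathrm{SLL}}$, and make the permutations share the available probability:
$$U_{\mathrm{LP}}=\max\Big\{\sum_\sigma\mu_\sigma\alpha_\sigma\beta_\sigma:\ \sum_{\sigma\ni e}\mu_\sigma\alpha_\sigma\le a_e,\ \ \sum_{\sigma\ni e}\mu_\sigma\beta_\sigma\le b_e\ \text{ for all }e\Big\}.\tag{2}$$

**Theorem 3.** *For $|X|=|Z|=|Y|=n$ and the target $\mathrm{PNS}(n)$,*
$$U\le U_{\mathrm{LP}}\le\min\{U_{\mathrm{SLL}},\ 49\ln(2n)\,U\}.$$
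*Moreover, $U_{\mathrm{LP}}$ is the value of an explicit linear program with $O(n^6)$ variables and constraints.*

Program (2) is a relaxation of the kind introduced by McCormick (1976). Its analysis uses randomized rounding (Raghavan and Thompson 1987).

### 3.2 Limits of Further Tightening

The main theorem applies to every bounding procedure, whether it is a formula, a convex relaxation, or any other algorithm.

**Theorem 4.** *There are constants $\gamma,c>0$ such that the following hold for $|X|=|Z|=|Y|=n$ and the target $\mathrm{PNS}(n)$.*

1. *Unless $\mathrm P=\mathrm{NP}$, no polynomial-time bounding procedure has factor $(\log n)^\gamma$.*
2. *Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log\log N)})$, no polynomial-time bounding procedure has factor $c\sqrt{\log n/\log\log n}$.*

The proof encodes in (1) a routing problem with two capacities on each arc. It borrows two ideas from hardness proofs for network congestion. One is to force collisions with nested intervals (Chuzhoy and Naor 2006). The other is to let inconsistent labels collide (Chuzhoy et al. 2007), with the multi-prover analysis of Feige (1998).

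In congestion problems each path has its own prescribed endpoints. Program (1) has no such requirement, so two paths that meet can exchange their continuations. Our construction makes these exchanges either rare or harmless. It then uses an expander to keep the paths from avoiding one another.

The other three PoCs studied by Shu, Lei, and Li append an observation to the event ${y_1}_{x_1},\dots,{y_k}_{x_k}$. It is $x_p$ for $\mathrm{PSub}(k,p)$, $y_q$ for $\mathrm{PRep}(k,q)$, and both for $\mathrm{PN}(k,p,q)$.

**Corollary 5.** *Theorem 4 also holds for $\mathrm{PRep}(n,q)$, $\mathrm{PN}(n-1,n,n)$, and $\mathrm{PSub}(n-1,n)$. For the first two, the factor $49\ln(2n)$ is achievable in polynomial time.*

*Proof.* Since $X$ is independent of $(f,g)$, we have $\mathrm{PRep}(n,q)=P(x_q)\mathrm{PNS}(n)$ and $\mathrm{PN}(n-1,n,n)=P(x_n)\mathrm{PNS}(n)$. For the third, take an instance with $n-1$ values and add a deterministic chain $x_n\to z_n\to y_n$. Then $\mathrm{PSub}(n-1,n)$ is $P(x_n)$ times the original target. ∎

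### 3.3 Repeated Outcomes

Without a diagram, bounds for distinct outcomes transfer to repeated outcomes by substitution (Shu, Wang, and Li 2025). With a pure mediator the two cases behave differently, because treatments with the same target outcome may share a mediator value.

Let the variables have arbitrary finite domains, and let the target be $P({y_{i_1}}_{x_1},\dots,{y_{i_k}}_{x_k})$. The query is part of the input. Write $b_j(z)=P(y_{i_j}\mid z)$ and
$$U_{\mathrm{CF}}=\int_0^1\min_{j\le k}P\big(b_j(Z)>t\mid x_j\big)\,dt .$$
The integrand is a step function, so this is a finite sum. It comes from the classical Fréchet–Hoeffding coupling.

**Theorem 6.** *For every such target, $U\le U_{\mathrm{CF}}\le(1+U)/2$.*

*Conversely, assume $\mathrm P\ne\mathrm{NP}$, and fix a rational $u\in[0,1)$ and $\varepsilon>0$. Every polynomial-time bounding procedure for these targets returns more than $(1+u)/2-\varepsilon$ on some input with binary $Y$ and $U=u$.*

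Taking $u=0$ rules out every finite factor. The converse is a short reduction from a theorem of Austrin, Guruswami, and Håstad (2017).

Sharing of mediator values also matters for the pure-mediator bound on $\mathrm{PN}(k,p,q)$ in Shu, Lei, and Li (2026). That bound sums only over distinct mediator values, so it needs $q>k$. For instance, let $n=2$, $P(z_1\mid x_1)=P(z_1\mid x_2)=0.9$, and $Y\equiv y_1$. Then $\mathrm{PN}(1,2,1)=P(x_2)$, while the sum gives $0.2\,P(x_2)$.

## 4 Examples

### 4.1 Blood Glucose Revisited

In the blood glucose study of Shu, Lei, and Li (2026),
$$30a=\begin{pmatrix}28&1&1\\19&8&3\\1&7&22\end{pmatrix},\qquad 30b=\begin{pmatrix}16&2&6\\13&27&3\\1&1&21\end{pmatrix}.$$

| $\sigma$ | 123 | 132 | 213 | 231 | 312 | 321 |
|---|---|---|---|---|---|---|
| $30\alpha_\sigma$ | 8 | 3 | 1 | 1 | 1 | 1 |
| $30\beta_\sigma$ | 16 | 1 | 2 | 1 | 1 | 1 |

Their bound is $136/900\approx0.151$. The constraints of (2) for $b_{11}$, $b_{12}$, and $a_{13}$ read
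$$16\mu_{123}+\mu_{132}\le16,\qquad 2\mu_{213}+\mu_{231}\le2,\qquad \mu_{312}+\mu_{321}\le1.$$
Adding eight times the first to the other two gives $U_{\mathrm{LP}}\le131/900$. The permutations 123, 213, and 312 with $(s,t)=(\alpha,\beta)$ are feasible in (1) and reach this value. Hence $U=U_{\mathrm{LP}}=131/900\approx0.146$.

### 4.2 A Factorial Gap

Let $n\ge3$ and $\varepsilon=1/n!$. Put $a_{jz}=b_{jz}=\varepsilon$ for $j,z<n$, put $a_{nn}=1$, and put $b_{jn}=1/n$ for all $j$. Normalization determines the other entries.

Only permutations that fix $n$ contribute, and each has $\alpha_\sigma=\beta_\sigma=\varepsilon$. Every $P(y_j\mid x_j)$ is at least $1/(2n)$, so $U_{\mathrm{SLL}}=(n-1)!\,\varepsilon^2$.

The constraints in the first row give $U_{\mathrm{LP}}\le(n-1)\varepsilon^2$. The $n-1$ cyclic shifts of $\{1,\dots,n-1\}$, each with $s=t=\varepsilon$, reach this value in (1). Thus
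$$U_{\mathrm{LP}}=U,\qquad U_{\mathrm{SLL}}=(n-2)!\;U .$$

## 5 Conclusion

For $\mathrm{PNS}(n)$ with an unconfounded $n$-valued pure mediator, the worst-case loss of the existing upper bound can be reduced from factorial to logarithmic. Unless P = NP, no polynomial-time method removes a polylogarithmic loss. These are worst-case statements about relative error, and they leave room for sharp answers on particular data, as in Section 4.

We have not determined the exact power of $\log n$. Under the stronger assumption of Theorem 4 it lies between $1/2$ and $1$. We also do not know whether a logarithmic factor is achievable for $\mathrm{PNS}(k)$ when the mediator has many more than $k$ values.

## Appendix A: Theorem Proofs

### A.1 Proof of Lemma 2

The target event occurs exactly when $g$ is a permutation $\sigma$ and $f=\sigma^{-1}$. In any compatible SCM, the numbers $s_\sigma=P(g=\sigma)$ and $t_\sigma=P(f=\sigma^{-1})$ are feasible in (1). By independence, $\mathrm{PNS}(n)=\sum_\sigma s_\sigma t_\sigma$.

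Conversely, let $s,t$ be feasible and put $S=\sum_\sigma s_\sigma$. The residual table $a_e-\sum_{\sigma\ni e}s_\sigma$ is nonnegative, and each of its rows sums to $1-S$. Take $g=\sigma$ with probability $s_\sigma$. With the remaining probability $1-S$, draw the values $g(x_j)$ independently from the normalized residual rows. Construct $f$ independently in the same way, using the columns of $b$. This SCM is compatible and has $\mathrm{PNS}(n)\ge\sum_\sigma s_\sigma t_\sigma$.

Two copies of a permutation can be merged, since $(s+s')(t+t')\ge st+s't'$. ∎

### A.2 Proof of Theorem 3

We begin with an observation. Consider a finite family of tuples $(\sigma,s,t,\nu)$ with $0<s\le\alpha_\sigma$, $0<t\le\beta_\sigma$, and $\nu\ge0$. Suppose that, for every entry $e$, the tuples with $\sigma\ni e$ satisfy $\sum\nu s\le a_e$ and $\sum\nu t\le b_e$. Then
$$U_{\mathrm{LP}}\ge\sum\nu st.\tag{3}$$
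Indeed, let each tuple add $\nu\min\{s/\alpha_\sigma,t/\beta_\sigma\}$ to $\mu_\sigma$. The result is feasible in (2), and the tuple contributes $\nu\min\{s\beta_\sigma,t\alpha_\sigma\}\ge\nu st$ to the objective.

**Validity.** A feasible point of (1) has $s_\sigma\le\alpha_\sigma$ and $t_\sigma\le\beta_\sigma$. Applying (3) with $\nu=1$ gives $U\le U_{\mathrm{LP}}$.

**Comparison with $U_{\mathrm{SLL}}$.** The constraint at an entry $e\in\sigma$ with $a_e=\alpha_\sigma$ gives $\mu_\sigma\le1$. Hence $U_{\mathrm{LP}}\le\sum_\sigma\alpha_\sigma\beta_\sigma$. Also, for each $j$,
$$\sum_\sigma\mu_\sigma\alpha_\sigma\beta_\sigma\le\sum_z b_{jz}\sum_{\sigma\ni(j,z)}\mu_\sigma\alpha_\sigma\le\sum_z b_{jz}a_{jz}=P(y_j\mid x_j).$$

**Polynomial size.** For each positive value $s$ in $a$ and each positive value $t$ in $b$, introduce a nonnegative $n\times n$ matrix $M^{st}$. Require it to vanish outside $\{e:a_e\ge s,\ b_e\ge t\}$, and require all its row and column sums to equal a variable $r^{st}$. Maximize $\sum st\,r^{st}$ subject to the entrywise inequalities
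$$\sum sM^{st}\le a,\qquad\sum tM^{st}\le b .$$
This program has $O(n^6)$ variables and constraints.

Grouping permutations by $(\alpha_\sigma,\beta_\sigma)$ turns a solution of (2) into a solution of this program with the same value. Conversely, Birkhoff's theorem writes each $M^{st}$ as a nonnegative combination of permutation matrices with total weight $r^{st}$, and (3) applies. So the two optima agree.

**The logarithmic factor.** Let $\mu$ be optimal in (2), and put $\lambda=2\ln(2n)\ge2$. Let the $N_\sigma$ be independent Poisson variables with means $\lambda\mu_\sigma$. For the positive entries of $a$ and $b$, define the loads
$$A_e=\sum_{\sigma\ni e}N_\sigma\alpha_\sigma/a_e,\qquad B_e=\sum_{\sigma\ni e}N_\sigma\beta_\sigma/b_e .$$
All coefficients lie in $[0,1]$, where $\exp(x)-1\le2x$. The constraints of (2) therefore give $\mathbb E\exp(A_e)\le\exp(2\lambda)$, and so
$$P(A_e>3\lambda)\le\exp(-\lambda)=1/(4n^2).$$
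The same holds for $B_e$. With probability at least $1/2$, all loads are at most $3\lambda$.

Put $T=3.5\lambda\ge3\lambda+1$, and let $G$ be the event that all loads are at most $T$. On $G$, the weights $s_\sigma=N_\sigma\alpha_\sigma/T$ and $t_\sigma=N_\sigma\beta_\sigma/T$ are feasible in (1). Since $N_\sigma^2\ge N_\sigma$,
$$U\ge T^{-2}\sum_\sigma\alpha_\sigma\beta_\sigma\,\mathbb E[N_\sigma\mathbf 1_G].$$
For a Poisson variable, $\mathbb E[N_\sigma\mathbf 1_G]$ equals $\lambda\mu_\sigma$ times the probability that $G$ holds after $N_\sigma$ is increased by one. That increase raises each load by at most one, so the probability is at least $1/2$. Hence
$$U\ge\frac{\lambda}{2T^2}\,U_{\mathrm{LP}}=\frac{U_{\mathrm{LP}}}{49\ln(2n)}.\qquad∎$$

### A.3 Proof of Theorem 4

#### Cited results

A *label cover instance* is a biregular bipartite graph with sides $W$ and $V$. Each edge $wv$ carries a map $\pi_{wv}$ from the labels of $w$ to the labels of $v$. A labeling $\phi$ satisfies the edge if $\pi_{wv}(\phi(w))=\phi(v)$. The *value* is the largest fraction of edges that a labeling satisfies. The *width* is the maximum of the two degrees and the two alphabet sizes.

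**Label cover.** Given a 3SAT formula of size $N$ and an integer $2\le L\le\log N$, one can construct an instance that has value $1$ if the formula is satisfiable, and value at most $L^{-3}$ otherwise. The construction is deterministic, and takes time polynomial in $N$, the number of vertices, and the width. Either of the following sets of parameters is available.

- (LC1) $N^{O(1)}$ vertices and width $2^{L^{O(1)}}$ (Moshkovitz and Raz 2010).
- (LC2) $N^{O(\log L)}$ vertices and width $L^{O(1)}$ (Arora et al. 1998; Raz 1998; in the regular form of Feige 1998).

**Expanders.** For every perfect square $m$ and every integer $\kappa\ge1$, there are $D=8^\kappa$ permutations $\tau_1,\dots,\tau_D$ of $[m]=\{1,\dots,m\}$, computable in time polynomial in $m$ and $D$, such that all $\xi,\psi:[m]\to[0,1]$ satisfy
$$\mathbb E_{c\in[m],\,h\in[D]}\big[\xi(c)\,\psi(\tau_h(c))\big]\ge\mathbb E\xi\cdot\mathbb E\psi-0.9^\kappa.\tag{4}$$
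They are the $\kappa$-fold compositions of the eight permutations that define the Margulis–Gabber–Galil graph. The nontrivial normalized eigenvalues of that graph have absolute value at most $5\sqrt2/8<0.9$ (Hoory, Linial, and Wigderson 2006, Theorem 8.2).

#### From networks to mediators

A *network* is a loopless directed graph with a source and a sink. No arc enters the source, no arc leaves the sink, and some arc enters the sink. Each arc has a pair of positive rational capacities.

A *routing* is a finite list of simple source–sink paths, each with two positive weights $(s,t)$. On every arc, the $s$-weights of the paths using it must sum to at most the first capacity, and the $t$-weights to at most the second. The *value* of a routing is $\sum st$, and $\mathrm{OPT}$ is the largest value. Parallel arcs can be subdivided without changing $\mathrm{OPT}$.

**Lemma 7.** *From a network with $n$ vertices and no parallel arcs, one can compute in polynomial time $n\times n$ tables with $U=\mathrm{OPT}/(2K)^2$, where $K$ is the sum of all capacities.*

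*Proof.* Index the rows by the vertices other than the sink, and the columns by the vertices other than the source. If $vv'$ is an arc, let the entries of $a$ and $b$ at $(v,v')$ be its two capacities. For each inner vertex $v$, let both entries at $(v,v)$ be $K$. Let all other entries be zero, and divide everything by $2K$. The rows of $a$ and the columns of $b$ now sum to at most one.

Add a row $*$ and a column $*$ with $a_{**}=b_{**}=1$. Put the deficit of each other row of $a$ in column $*$, and the deficit of each other column of $b$ in row $*$. The remaining new entries are zero. These are valid tables.

A permutation with $\alpha_\sigma>0$ contains $(*,*)$. Its other entries form a source–sink path, together with disjoint cycles and diagonal entries. Keeping only the path turns a feasible point of (1), scaled by $2K$, into a routing.

Conversely, extend each path of a routing to a permutation using diagonal entries and $(*,*)$, and divide its weights by $2K$. The added entries have enough capacity, because the total $s$-weight and the total $t$-weight of a routing are each at most $K$. Lemma 2 completes the proof. ∎

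The main step is the following lemma.

**Lemma 8.** *Let $Q\ge L\ge2$ be integers, and take a label cover instance of width at most $Q$. One can construct a network of size $|W|\,Q^{O(L^2)}$, in time polynomial in that size, such that:*

- *if the instance has value $1$, then $\mathrm{OPT}\ge L|W|$;*
- *if the instance has value at most $L^{-3}$, then $\mathrm{OPT}<6|W|$.*

#### Proof of Lemma 8: construction

**Parameters.** Put $\eta=1/(L^2Q)$, and let $\kappa$ be the least integer with $0.9^\kappa\le(\eta/2)^L$. Set
$$D=8^\kappa,\qquad\Lambda=DQ^{4L},\qquad m_i=(D\Lambda)^i,\qquad\theta_i=\frac1{m_{i-1}\Lambda}.$$
Both $D$ and $\Lambda$ are $Q^{O(L)}$, and each $m_i$ is a perfect square. At level $i\in[L]$, the symbols $\tau_1,\dots,\tau_D$ denote the permutations of $[m_{i-1}]$ from (4).

**Conflicts.** A *conflict* is a tuple
$$R=\big(v;(w_1,o_1),\dots,(w_L,o_L)\big)$$
in which $v\in V$, each $w_i$ is a neighbor of $v$, each $o_i$ is a label of $w_i$, and the $L$ labels $\pi_{w_iv}(o_i)$ are pairwise distinct. The $w_i$ may repeat. There are at most $|W|Q^{2L}$ conflicts.

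**Tracks.** Each conflict $R$ has its own *track*, a directed path of $2m_L-1$ arcs with capacities $(1,1)$. Call its even-numbered arcs *links*.

The whole track is the segment of level $0$. For $i=1,\dots,L$, divide each segment of level $i-1$ at links into $D$ equal *blocks* of level $i$. Divide each of these blocks at links into $\Lambda$ equal *segments* of level $i$. The dividing links stay in the track but belong to neither adjacent piece.

A track thus has $m_i$ vertex-disjoint segments of level $i$, and those of level $L$ are single arcs. At level $i$, write $(R,c,h)$ for the $h$-th block in the $c$-th segment of level $i-1$.

**Gates.** For each $i\in[L]$ and $w\in W$, create a vertex $J_{iw}$. Join the source to it by $1/\theta_i$ parallel *gates*, each with capacities $(1,\theta_i)$.

**Routes.** For each $i\in[L]$, $w\in W$, label $o$ of $w$, and $c\in[m_{i-1}]$, create a *route* $(i,w,o,c)$. Its itinerary lists, in any order, the level-$i$ blocks
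$$(R,\tau_h(c),h),\qquad h\in[D],\quad R\text{ a conflict whose }i\text{-th pair is }(w,o).$$
If the itinerary has $r\ge0$ blocks, the route has new vertices $p_0,\dots,p_r$. Add arcs from $J_{iw}$ to $p_0$ and from $p_r$ to the sink, with capacities $(\Lambda,1)$.

For each level-$i$ segment in the $\ell$-th block of the itinerary, add an arc from $p_{\ell-1}$ to the first vertex of the segment, and an arc from its last vertex to $p_\ell$. These arcs are the *ramps of level $i$*, and have capacities $(1,\theta_i)$.

Since each $\tau_h$ is a permutation, every block appears exactly once among all itineraries. The network has size $|W|Q^{O(L^2)}$.

#### Proof of Lemma 8: instances of value 1

Let $\phi$ satisfy every edge. Send $\Lambda$ paths along each route $(i,w,\phi(w),c)$, with the $x$-th path using the $x$-th segment of each block on the itinerary. Give each path the weights $(1,\theta_i)$. For each pair $(i,w)$ there are $m_{i-1}\Lambda=1/\theta_i$ paths, so each can have its own gate.

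Paths of the same level use disjoint segments. Paths of different levels $i$ and $i'$ never use the same track. If they did, its conflict would contain both $(w_i,\phi(w_i))$ and $(w_{i'},\phi(w_{i'}))$, and both labels would project to $\phi(v)$.

All capacities are therefore respected. Each pair $(i,w)$ contributes value $1$, so $\mathrm{OPT}\ge L|W|$.

#### Proof of Lemma 8: instances of value at most $L^{-3}$

Fix a routing. A path that begins with a gate into $J_{iw}$ has *level* $i$ and *belongs to* $(i,w)$. The gate capacities imply that the paths of $(i,w)$ satisfy
$$s\le1,\qquad t\le\theta_i,\qquad\sum s\le1/\theta_i,\qquad\sum t\le1.\tag{5}$$

**Step 1: paths that leave their routes have little value.** Call a level-$i$ path *light* if $t\le\theta_{i+1}$. By (5), the light paths of level $i$ have total value at most
$$|W|\,\theta_{i+1}/\theta_i=|W|/(D\Lambda)\le|W|/L .$$

Call a level-$i$ path *stray* if it uses a ramp of level less than $i$, or a link joining two different level-$i$ blocks. The number of such arcs per track is at most
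$$2(m_1+\dots+m_{i-1})+Dm_{i-1}\le2Dm_{i-1},$$
and each has first capacity $1$. So the stray paths of level $i$ have total value at most
$$\theta_i\cdot2Dm_{i-1}\cdot|W|Q^{2L}=2|W|Q^{-2L}\le|W|/L .$$
Over all levels, light and stray paths contribute at most $2|W|$.

Call the remaining paths *regular*. A regular level-$i$ path has $t>\theta_{i+1}$, so it cannot use a ramp of level greater than $i$. From $J_{iw}$ it goes to the first vertex of a route. From $p_{\ell-1}$ it must enter the $\ell$-th block of that route, at the first vertex of a level-$i$ segment. It can leave the block only by a level-$i$ ramp, which starts at the last vertex of such a segment and ends at $p_\ell$.

Hence a regular path follows a single route, and it traverses at least one whole level-$i$ segment in every block of the itinerary.

**Step 2: extracting labels.** For each $(i,w)$, consider the largest $\rho\in[0,1]$ such that its regular paths with $s\ge\rho$ have total $t$-weight at least $1/L$. Let $\rho_i(w)$ be this number if it exists and is at least $1/L$. Otherwise let $\rho_i(w)=0$.

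The regular paths with $s>\max\{\rho_i(w),1/L\}$ have total $t$-weight less than $1/L$. Together with (5), this gives
$$\text{value of the regular paths of }(i,w)\le\rho_i(w)+2/L.\tag{6}$$

If $\rho_i(w)=0$, choose a label $\phi_i(w)$ arbitrarily. Otherwise, by the pigeonhole principle, there is a label $\phi_i(w)$ such that the regular paths with $s\ge\rho_i(w)$ on the routes $(i,w,\phi_i(w),\cdot)$ have total $t$-weight at least $1/(LQ)$. Call these paths *selected*. Each has $t\le\theta_i$, so there are at least $m_{i-1}\Lambda/(LQ)$ of them.

Selected paths have $s\ge1/L$. At most $L$ of them share a track arc, and at most $L\Lambda$ share a route. Let $\xi_{iw}(c)$ be the number on the route $(i,w,\phi_i(w),c)$, divided by $L\Lambda$. Then
$$0\le\xi_{iw}\le1,\qquad\mathbb E\,\xi_{iw}\ge\eta .$$
By Step 1, in every block of that route, selected paths traverse at least a fraction $\xi_{iw}(c)$ of the $\Lambda$ segments.

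**Step 3: conflicting labels meet on one arc.** Suppose that
$$R=\big(v;(w_1,\phi_1(w_1)),\dots,(w_L,\phi_L(w_L))\big)$$
is a conflict. We claim that
$$\sum_{i=1}^L\rho_i(w_i)\le1.\tag{7}$$

Mark segments of the track of $R$ as follows. The level-$0$ segment is marked. A level-$i$ segment is marked if it lies in a marked segment of level $i-1$, and either $\rho_i(w_i)=0$ or a selected path of $(i,w_i)$ traverses it. Let $\delta_i$ be the fraction of level-$i$ segments that are marked. We show by induction that $\delta_i\ge(\eta/2)^i$, starting from $\delta_0=1$.

If $\rho_i(w_i)=0$, then $\delta_i=\delta_{i-1}$. Otherwise, let $\psi$ be the indicator of the marked segments of level $i-1$. As $(c,h)$ varies, $(R,\tau_h(c),h)$ runs once through the level-$i$ blocks of the track. This block lies on the route $(i,w_i,\phi_i(w_i),c)$. By Step 2 and (4),
$$\delta_i\ \ge\ \mathbb E_{c,h}\big[\xi_{iw_i}(c)\,\psi(\tau_h(c))\big]\ \ge\ \eta\,\delta_{i-1}-(\eta/2)^L\ \ge\ (\eta/2)^i .$$

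Thus $\delta_L>0$, so some single arc is marked. For every $i$ with $\rho_i(w_i)>0$, this arc carries a level-$i$ path with $s\ge\rho_i(w_i)$. These paths are distinct, and the first capacity of the arc is $1$. This proves (7).

**Step 4: most tuples are conflicts.** Choose $v\in V$ uniformly, and choose independent uniform neighbors $w_1,\dots,w_L$ of $v$. For $i\ne i'$,
$$P\big[\pi_{w_iv}(\phi_i(w_i))=\pi_{w_{i'}v}(\phi_{i'}(w_{i'}))\big]\le L^{-3}.$$
Indeed, the left side is the expected fraction of edges satisfied when $W$ is labeled by $\phi_i$, and each $v$ is labeled by projecting $\phi_{i'}$ from a random neighbor.

By a union bound, the tuple in Step 3 is a conflict with probability at least $1-1/(2L)$. The sum in (7) is always at most $L$, and each $w_i$ is uniform on $W$ by biregularity. Therefore
$$\frac1{|W|}\sum_{i,w}\rho_i(w)\le1+\frac{L}{2L}=\frac32 .$$
By Step 1 and (6), the routing has value at most $(2+\tfrac32+2)|W|<6|W|$. This proves Lemma 8. ∎

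#### Completing the proof of Theorem 4

Apply Lemmas 8 and 7 to the label cover instance obtained from a formula, with $Q$ the larger of $L$ and the width. Suppose a bounding procedure has factor at most $L/6$ on the resulting tables. Its output is at least $L|W|/(2K)^2$ if the formula is satisfiable, and is smaller otherwise. So it decides satisfiability.

For part 1, use (LC1). Then $\log n\le O(\log N)+L^C$ for some constant $C\ge1$. With $L=\lfloor(\log N)^{1/C}\rfloor$, the reduction takes polynomial time. For $\gamma=1/(2C)$ and large $N$, we have $(\log n)^\gamma\le L/6$.

For part 2, use (LC2) with $L=\lceil\sqrt{\log N}\rceil$. Then
$$\log n=O(\log N\log L+L^2\log L)=O(L^2\log L).$$
Thus $n=N^{O(\log\log N)}$ and $\sqrt{\log n/\log\log n}=O(L)$. A small enough $c$ makes the stated factor at most $L/6$. ∎

### A.4 Proof of Theorem 6

**The guarantee.** Put $T=\min_jb_j(Z_{x_j})$. Since $f$ is independent of $g$, the target event has conditional probability at most $T$ given $g$. Also,
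$$\mathbb ET=\int_0^1P(T>t)\,dt\le U_{\mathrm{CF}}.$$
Hence $U\le U_{\mathrm{CF}}$.

Now generate all the $Z_{x_j}$ from one uniform variable, so that each $b_j(Z_{x_j})$ is a nondecreasing function of it. The events $\{b_j(Z_{x_j})>t\}$ are then nested, so $\mathbb ET=U_{\mathrm{CF}}$.

Take an independent uniform variable $\omega$ on $[0,1]$. Let $f(z)$ be a most likely outcome at $z$ whenever $\omega$ is at most the probability of that outcome. Divide the rest of the interval among the other outcomes according to their probabilities.

If $T>1/2$, each $y_{i_j}$ is the unique most likely outcome at $Z_{x_j}$. The target event then occurs whenever $\omega\le T$. Therefore
$$U\ge\mathbb E\big[T\,\mathbf 1\{T>1/2\}\big]\ge\mathbb E[2T-1]=2U_{\mathrm{CF}}-1 .$$

**Optimality.** Austrin, Guruswami, and Håstad (2017) prove that, for each fixed $r\ge1$, it is NP-hard to distinguish the following two kinds of $(2r+1)$-uniform hypergraphs.

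- (A) Some 2-coloring $\chi$ gives every edge at least $r$ vertices of each color.
- (B) Every 2-coloring leaves some edge monochromatic.

Given a hypergraph without isolated vertices, let $Y\in\{0,1\}$. The values of $Z$ are the vertices, together with two further values $z_0$ and $z_1$ that are omitted if $u=0$. At a vertex $Y$ is uniform, and at $z_i$ it equals $i$.

For each edge $E$ and each $i\in\{0,1\}$, create a treatment $(E,i)$ with target outcome $i$. Under this treatment, $Z=z_i$ with probability $u$, and otherwise $Z$ is a uniform vertex of $E$.

In case (B), every realization of $f$ is constant on some edge $E$, say with value $1-i$. Treatment $(E,i)$ then reaches its target only through $z_i$. By independence, $U\le u$. Sending all treatments to their values $z_i$ on a common event of probability $u$ shows that $U=u$.

In case (A), let $f$ agree on the vertices with $\chi$ or with $1-\chi$, each with probability $1/2$. Fix $r$ vertices of each color in each edge. Let $g$ act on all treatments $(E,i)$ together, as follows.

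| Probability | Value of $g(E,i)$ |
|---|---|
| $u$ | $z_i$ |
| $(1-u)\,r/(2r+1)$ | uniform on the fixed vertices of color $i$ in $E$ |
| $(1-u)\,r/(2r+1)$ | uniform on the fixed vertices of color $1-i$ in $E$ |
| $(1-u)/(2r+1)$ | the remaining vertex of $E$ |

This SCM is compatible with the data. The target event always occurs in the first row. It occurs in the second row when $f$ agrees with $\chi$, and in the third when $f$ agrees with $1-\chi$. Thus
$$U\ge u+(1-u)\frac r{2r+1}.$$

Choose $r$ so that the right side exceeds $(1+u)/2-\varepsilon$. A polynomial-time bounding procedure that returned at most $(1+u)/2-\varepsilon$ on all binary-outcome inputs with $U=u$ would distinguish (A) from (B). ∎
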